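# Fitting Low-rank Models When the Network Chooses the Egocentric Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an egocentric survey, $n$ of the $N$ nodes report all their links, and a low-rank model is used to impute the rest. Existing guarantees treat the respondents as independent of the realized links, although they are often recruited through those links. We determine what this dependence costs when the recruitment rule is unknown. For well-conditioned models of density $p$, the minimax relative squared error under independent sampling has order $1/(np)$. We show that it is multiplied by $\log(eN/n)$ when the sample may be any function of the network. Under link tracing it is multiplied by only $\log(e+N/n^2)$, provided early and late respondents each span the latent space. Link tracing is therefore free once $n\gtrsim\sqrt N$, even where it makes the standard estimator inconsistent. Both rates are attained in polynomial time. The link-tracing estimator reads the selection bias of the respondents off the nodes that were never interviewed.

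## 1 INTRODUCTION

Complete network data are expensive, so many studies interview some of the nodes and record all of their links. The links among the other nodes must then be imputed. Wu, Levina and Zhu (2018) proposed a subspace method for this task. Chan and Li (2023) introduced the low-rank estimation (LE) algorithm and proved an error bound for sparse networks. Sun and Zhang (2026) obtained entrywise rates for smooth nonparametric models. Related results for matrices with a missing block appear in Cai, Cai and Zhang (2016) and Bai and Ng (2021).

In these analyses the sample may depend on the latent characteristics of the nodes, but not on the realized links. Snowball samples and degree-based samples violate this condition. Chan and Li (2023, Remark 2) suggest that their theory extends to informative sampling, and they support this with degree-based experiments. Their proof, however, treats the links among respondents as independent draws from the model, which selection can make false.

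This paper asks how accurately the missing block can be estimated when the network itself determines the sample, by a rule the analyst does not know. Under the assumptions of Section 3, the answer is as follows.

| Respondents are chosen | Minimax relative squared error |
|---|---|
| independently of the links | $1/(np)$ |
| from links reported in earlier interviews | $\log(e+N/n^2)/(np)$ |
| from the entire network | $\log(eN/n)/(np)$ |

The first line is the familiar rate for block-missing factor models. To our knowledge, the other two are new. On this scale, the bound of Chan and Li (2023) is at least $(N/n)^2/(np)$.

The second line is our main result. Link tracing is ignorable for likelihood inference (Thompson and Frank, 2000; Handcock and Gile, 2010), so one might expect it to cost nothing. But every node has its own parameter, and a node recruited for a chance excess of links resembles a node that is truly more sociable. For $n\ll\sqrt N$, no method can separate these explanations. For $n\gtrsim\sqrt N$, recruitment leaves a detectable deficit among the unsampled nodes, and this deficit can be used to remove the bias.

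## 2 METHODOLOGY

### 2.1 Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_k$ for the $k$th singular value, and $\mathrm i$ for the imaginary unit. Put
$$\rho=n/N,\qquad L=\log(eN/n),\qquad \ell=\log(e+N/n^2).$$

Let $P\in[0,p]^{N\times N}$ be symmetric of rank $K$. The symmetric adjacency matrix $A$ has zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. A *design* produces distinct respondents $i_1,\dots,i_n$, which form the set $S$. We observe this ordered list and the corresponding rows of $A$. Block subscripts 1 and 2 refer to $S$, in interview order, and to $S^c$. The loss is
$$\mathrm{Err}=\|\hat P_{22}-P_{22}\|_F^2/(Np)^2 .$$

We consider three nested classes of designs.

- **Exogenous:** the list is independent of $A$.
- **Link-tracing:** each $i_t$ is a function of the earlier respondents, their rows of $A$, and external randomness.
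- **Arbitrary:** the list has any conditional law given $A$.

In every class the rule may depend on $P$ and is unknown to the analyst.

The algorithms take as input $K$, $p$ and a conditioning constant $\psi$. The map $\mathrm{sv}$ returns the $K$ leading left singular vectors of a matrix, and $\mathrm{clip}$ truncates entries to $[-\psi,\psi]$. An algorithm returns zero if a required inverse does not exist.

### 2.2 Estimation under Arbitrary Designs

LE inverts the leading spectral part of $A_{11}$, which selection can corrupt. We take the subspace from $A_{12}$ instead, and use $A_{11}$ only through averages with bounded weights.

**Algorithm 1.**

1. Compute $\hat U=\mathrm{sv}(A_{12})$ and $W=\mathrm{clip}(\sqrt n\,\hat U)$.
2. Set $\hat\Lambda=W^TA_{11}W/n$.
3. Return $A_{21}\hat U\hat\Lambda^{-1}\hat U^TA_{12}$, with entries truncated to $[0,p]$.

### 2.3 Estimation under Link Tracing

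The idea is to compare each node's links to early respondents with its links to late respondents, using weights that cancel its latent position. Had these contrasts been measured afresh for all $N$ nodes, they would sum to $O(\sqrt N)$ standard deviations. Any excess carried by the recruited nodes is therefore missing from the others.

The mean contrast of the unsampled nodes cannot reveal this deficit, because the weights are calibrated to make that mean zero. A bounded and nearly unbiased version of the contrast can reveal it, because removing $n$ nodes changes its sum very little.

To construct this version, let $k=\lceil\ell\rceil+2$ and $h=\gamma/\sqrt k$, where $\gamma\le1/4$ is a small constant. For a polynomial $f$, define
$$(Df)(z)=\frac{f(z+\mathrm ih)-f(z-\mathrm ih)}{2\mathrm i},\qquad \mathcal Df=\frac1h\sum_{l=0}^{k-1}a_l\,(D^{2l+1}f)(0),$$
where $\arcsin x=\sum_{l\ge0}a_lx^{2l+1}$. Thus $\mathcal Df$ is a finite-difference approximation of $f'(0)$.

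Fix a small $\delta>0$ and put $b=\lceil\delta n\rceil$. Let $S_0$ be the first $b$ respondents, $S_1$ the next $b$, and $S_2$ the last $b$.

**Algorithm 2.**

1. Set $W_0=\mathrm{clip}(\sqrt b\,\mathrm{sv}(A_{S_0,[N]}))$. For every node $j$, set $v_j=\mathrm{clip}(W_0^TA_{S_0,j}/(bp))$.
2. Draw independent uniform signs $\varepsilon_t$ and put $\eta_t=1+\mathrm i\varepsilon_t$. For $a=1,2$, compute
$$\hat\Gamma_a=\frac1{b(N-n)p}\sum_{t:\,i_t\in S_a}\ \sum_{j\notin S}\eta_tv_{i_t}A_{i_tj}v_j^T .$$
Set $w_t=\eta_t\hat\Gamma_1^{-1}v_{i_t}$ if $i_t\in S_1$, $w_t=-\eta_t\hat\Gamma_2^{-1}v_{i_t}$ if $i_t\in S_2$, and $w_t=0$ otherwise.
3. For $j\notin S$, compute $g_j\in\mathbb C^K$ with coordinates
$$g_{jr}=\sqrt{np}\;\mathcal D\Big[z\mapsto\prod_{t=1}^n\Big(1+\frac{z\,w_{tr}A_{i_tj}}{\sqrt{np}}\Big)\Big].$$
4. Let $\hat U=\mathrm{sv}(A_{12})$ and $\mathcal L(M)=\sum_{t<s}w_tM_{ts}v_{i_s}^T$. Solve for the $K\times K$ matrix $\hat\Lambda$ in the linear system
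$$\mathcal L(\hat U\hat\Lambda\hat U^T)=\mathcal L(A_{11})-\sum_{j\notin S}g_jv_j^T .$$
5. Apply Step 3 of Algorithm 1 with $\mathrm{Re}\,\hat\Lambda$.

### 2.4 Connections to Earlier Work

Both algorithms rest on the identity $P_{22}=P_{21}P_{11}^+P_{12}$, as LE does. That an ignorable design can matter in high-dimensional models is a theme of Robins and Ritov (1997). Bounding selection bias by the entropy of the selection is standard (Russo and Zou, 2016). Ma et al. (2024) develop minimax theory for means and regression under nonignorable missingness.

Step 3 of Algorithm 2 draws on two ideas. Jin and Cai (2007) locate a null distribution through characteristic functions, and Stefanski (1989) uses imaginary noise to make nonlinear statistics unbiased. Our second-moment calculation for arbitrary designs follows the approach of Banks et al. (2016) to planted partitions.

## 3 THEORETICAL PROPERTIES

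Call a node set $I$ *well conditioned* if $\sigma_K(P_{II})\ge|I|p/\psi$.

**Assumption 1 (Well-conditioned model).** The sets $[N]$ and $S$ are well conditioned.

**Assumption 2 (Spanning windows).** The sets $S_0,S_1,S_2$ are well conditioned.

**Remark 1.** Assumption 1 is the condition of Chan and Li (2023). It implies $K\le\psi^2$, since $\|P\|_F\le Np$. Assumption 2 is automatic if $K=1$ and all $P_{ij}\ge p/\psi$. In a block model with a well-conditioned connection matrix, it asks that every community have a constant share of each window. The sample need not be representative.

Fix a failure probability $\alpha\in(0,1)$. Our upper bounds concern the regime
$$p\le\tfrac12,\qquad Np\ge\log N,\qquad N\ge C_0n,\qquad np\ge C_0L. \tag{1}$$
Here $C_0$ is a large constant. It and the constants in $\lesssim$ depend only on $\psi,\delta,\alpha$. Since the sample is random, each upper bound below means that the probability that the assumptions hold and the bound fails is at most $\alpha$.

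**Theorem 3.1.** Under (1) and Assumption 1, Algorithm 1 satisfies
$$\mathrm{Err}\lesssim\frac{\log(eN/n)}{np}$$
for every design. For exogenous designs it satisfies $\mathrm{Err}\lesssim1/(np)$.

**Theorem 3.2.** There are $\delta_0,\gamma>0$, depending only on $\psi$, such that the following holds for each fixed $\delta\le\delta_0$. Under (1) and Assumptions 1 and 2, Algorithm 2 satisfies
$$\mathrm{Err}\lesssim\frac{\log(e+N/n^2)}{np}$$
for every link-tracing design.

**Theorem 3.3.** Let $\psi\ge32K$, $p\le1/2$ and $C_0\le n\le N/C_0$. Put $r=1$, $\ell$ or $L$ for the exogenous, link-tracing or arbitrary class, respectively. For every estimator, there are a matrix $P$ and a design in the class, satisfying both assumptions surely, for which
$$\mathrm{Err}\gtrsim\min\{1,\ r/(np)\}$$
with probability at least $1/3$.

**Corollary 1.** Assume (1), $\psi\ge32K$ and $\delta\le\delta_0$. Over the models and designs satisfying both assumptions, the minimax $3/4$-quantile of $\mathrm{Err}$ has the order shown in the table of Section 1.

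Two special cases illustrate the result.

1. Let $n=N^\beta$ with $0<\beta<1$. Arbitrary designs always cost a factor $\log N$. Link tracing costs this factor for $\beta<1/2$ and only a constant for $\beta\ge1/2$.
2. If $Np\le\sqrt N$, then (1) forces $n\ge\sqrt N$. For such sparse networks, link tracing costs only a constant throughout (1).

The next result shows that Assumption 2 cannot simply be dropped.

**Proposition 3.4.** Let $K=2$ in Theorem 3.3, and impose only Assumption 1. Then the lower bound with $r=L$ holds for link-tracing designs.

Finally, LE can lose much more than a logarithm.

**Proposition 3.5.** Let $P=p\mathbf 1\mathbf 1^T$, and interview node 1 and then its neighbors before anyone else. If (1) holds and $(np)^2=o(\min\{n,Np\})$, then LE with $K=1$ satisfies $\|\hat P_{22}\|_F/\|P_{22}\|_F\to0$ in probability.

For example, take $p=N^{-1/2}$ and $n=N^{2/3}$. On a snowball sample the relative error of LE tends to one, whereas Algorithm 2 has $\mathrm{Err}\lesssim N^{-1/6}$.

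## 4 DISCUSSION

Selection on the realized links affects the rate only through the $K\times K$ core matrix of the imputation formula. Under link tracing, the unsampled nodes carry enough information to repair this matrix once $n\gtrsim\sqrt N$.

The repair uses the interview order, although the likelihood does not depend on it. We do not know whether the same rate is attainable without the order. We also leave open the link-tracing rate for $1\ll np\lesssim L$. Our results are theoretical: the constants are not optimized, the tuning depends on $\psi$ and $p$, and we have not studied finite-sample performance.

## REFERENCES

- Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *JASA*.
- Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
- Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electron. Commun. Probab.*
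- Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *JASA*.
- Chan, G. M. A. and Li, T. (2023). Fitting low-rank models on egocentrically sampled partial networks. arXiv:2303.11230.
- Handcock, M. and Gile, K. (2010). Modeling social networks from sampled data. *Ann. Appl. Stat.*
- Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *JASA*.
- Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.*
- Ma, T., Verchand, K., Berrett, T., Wang, T. and Samworth, R. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
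- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
- Sun, G. and Zhang, W. (2026). Flexible imputation of incomplete network data. arXiv:2604.03171.
- Thompson, S. and Frank, O. (2000). Model-based estimation with link-tracing sampling designs. *Survey Methodology*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wu, Y.-J., Levina, E. and Zhu, J. (2018). Link prediction for egocentrically sampled networks. arXiv:1803.04084.

## A PROOFS

The constants $C,c$ depend only on $\psi$, while $\lesssim$ and $O(\cdot)$ may also depend on $\delta,\alpha$. We choose $C_0$ last, so any quantity that is $O(\sqrt{L/(np)})$ can be made as small as needed. For a matrix, $M\asymp s$ means $cs\le\sigma_K(M)\le\|M\|\le Cs$. Let $E=A-P$.

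### A.1 Preliminaries

**Lemma A.1.** Under (1), with probability at least $1-2/N$,
$$\|E\|\le C\sqrt{Np},\qquad \max_{|I|=n}\ \max_{f,g\in[-1,1]^I}|f^TE_{II}g|\le Cn\sqrt{npL}. \tag{2}$$

*Proof.* Lei and Rinaldo (2015, Theorem 5.2) show that $\|A-\mathbb EA\|\le C\sqrt{Np}$ with probability at least $1-1/N$ when $Np\ge\log N$. The diagonal of $P$ adds at most $p$.

For the second bound it suffices to consider sign vectors, which gives at most $e^{nL}4^n$ triples $(I,f,g)$. The diagonal contributes at most $np$. The rest is a sum of independent centered terms bounded by 2, with variance at most $2n^2p$. Since $np\ge L$, Bernstein's inequality and a union bound give failure probability at most $e^{-nL}\le1/N$. ∎

In the upper bounds we work on the event (2), which does not involve the design.

Write $P=pXBX^T$, where $X^TX=NI_K$ and $B$ is diagonal with $\|B\|\le1$ and $\|B^{-1}\|\le\psi$. Rows of $P$ have norm at most $p\sqrt N$, so the rows $x_j$ of $X$ satisfy $\|x_j\|\le\psi$. If $I$ is well conditioned, the inequality $\sigma_K(P_{II})\le p\,\sigma_K(X_I)\|X_I\|$ gives $X_I\asymp\sqrt{|I|}$. Also $X_{S^c}\asymp\sqrt N$, since $n\psi^2\le N/2$.

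**Lemma A.2.** Let $I$ be well conditioned, $J\in\{S^c,[N]\}$ and $\hat U_I=\mathrm{sv}(A_{IJ})$. The column space of $X_I$ has an orthonormal basis $U_I$ such that both $\hat U_I$ and $|I|^{-1/2}\mathrm{clip}(|I|^{1/2}\hat U_I)$ are within $C/\sqrt{|I|p}$ of $U_I$ in Frobenius norm.

*Proof.* Since $\sigma_{K+1}(A_{IJ})\le\|E\|$, we have $\|P_{IJ}-\hat U_I\hat U_I^TP_{IJ}\|\le2\|E\|$. Dividing by $\sigma_K(P_{IJ})\ge cp\sqrt{|I|N}$ bounds the sines of the principal angles, which proves the first claim. Rows of $U_I$ have norm at most $p\sqrt{|I|}/\sigma_K(P_{II})\le\psi/\sqrt{|I|}$, so clipping cannot increase the distance. ∎

Let $U$ be this basis for $I=S$ and $J=S^c$, and put $\Lambda=U^TP_{11}U\asymp np$. The factorization of $P$ gives
$$P_{11}=U\Lambda U^T,\qquad P_{22}=P_{21}U\Lambda^{-1}U^TP_{12}.$$

**Lemma A.3.** For any real matrix $\hat\Lambda$, Step 3 of Algorithm 1 yields
$$\mathrm{Err}\le C\Big(\frac{\|\hat\Lambda-\Lambda\|^2}{(np)^2}+\frac1{np}\Big).$$

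*Proof.* Put $d=\|\hat\Lambda-\Lambda\|/(np)$. Truncation ensures $\mathrm{Err}\le1$, so we may assume $d\le1/(2\psi)$. Then $\|\hat\Lambda^{-1}-\Lambda^{-1}\|\le Cd/(np)$. Moreover, $\|P_{21}U\|\le p\sqrt{nN}$ and $\|A_{21}\hat U-P_{21}U\|\le C\sqrt{Np}$. The error before truncation therefore has spectral norm at most $CNp(d+(np)^{-1/2})$. It has rank at most $2K$, and truncation cannot increase its Frobenius norm. ∎

**Proof of Theorem 3.1.** Lemma A.2 gives
$$\|\hat\Lambda-\Lambda\|\le\|W^TE_{11}W\|/n+C\sqrt{np}.$$
By (2), the first term is at most $C\sqrt{npL}$. For an exogenous design, $W$ is independent of $E_{11}$ given the list, so that term has second moment at most $Cp$. Lemma A.3 gives both claims. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.4.** Every polynomial $f$ satisfies the following.

- (a) $|\mathcal Df|\le(2/h)\max_{|z|\le\sqrt k}|f(z)|$.
- (b) If $|f(\mathrm iy)|\le e^{Qy^2}$ for all real $y$, with $0\le8\gamma^2Q\le1$, then $|\mathcal Df|\le3/h$.
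- (c) For $0<\tau\le1$, $\ |\mathcal Df-f'(0)|\le(2/h)(2\gamma\tau)^{2k}\max_{|z|=\sqrt k/\tau}|f(z)|$.

*Proof.* With independent uniform signs $s_1,\dots,s_m$,
$$(D^mf)(0)=\mathrm i^{-m}\,\mathbb E\big[s_1\cdots s_m\,f(\mathrm ih(s_1+\dots+s_m))\big].$$
Also $a_l\ge0$ and $\sum_la_l=\pi/2$. Thus $\mathcal D$ combines values of $f$ at points of modulus at most $2\gamma\sqrt k$, with total absolute weight at most $\pi/(2h)$. This proves (a). Part (b) follows because, for $m\le2k$,
$$\mathbb Ee^{Qh^2(s_1+\dots+s_m)^2}\le(1-2Qh^2m)^{-1/2}\le\sqrt2 .$$

For (c), apply the definition of $\mathcal D$ to $e^{zx}$:
$$\mathcal De^{zx}=h^{-1}\sum_{l<k}a_l\sin^{2l+1}(hx)=x+O(x^{2k+1})\quad\text{as }x\to0.$$
Hence $\mathcal Dz^m=\mathbf 1\{m=1\}$ for $m\le2k$. For $m>2k$ we have $|\mathcal Dz^m|\le(2/h)(2\gamma\sqrt k)^m$. Bound the coefficients of $f$ by Cauchy's estimate and sum the geometric series, whose ratio is $2\gamma\tau\le1/2$. ∎

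Note that $3\le k\le4L$ and $e^{-k}\le n^2/N$. Below we apply Markov's inequality fewer than ten times, each at level $\alpha/20$. All the moment bounds hold whether or not the sample is well conditioned.

**Step 1: Completing the array.** Set $\tilde A_{tj}=A_{i_tj}$ if $j\notin\{i_1,\dots,i_t\}$. For the remaining $j$, let $\tilde A_{tj}$ be a fresh $\mathrm{Bernoulli}(P_{i_tj})$ variable, used only in the proof. Put $\xi_{tj}=\tilde A_{tj}-P_{i_tj}$.

Let $\mathcal F_t$ be generated by the design's external randomness, all the signs, and the first $t$ rows of $\tilde A$. By symmetry of $A$, the first $t$ interviews are $\mathcal F_t$-measurable, and hence so is $i_{t+1}$. No pair of uninterviewed nodes has been examined. Therefore, *given $\mathcal F_{t-1}$, the variables $\tilde A_{tj}$, $j\in[N]$, are independent $\mathrm{Bernoulli}(P_{i_tj})$.* This is the only property of link tracing that we use.

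The $v_j$ are bounded and $\mathcal F_b$-measurable. Define $u_t\in\mathbb R^{2K}$ as $(v_{i_t},0)$ if $i_t\in S_1$, as $(0,v_{i_t})$ if $i_t\in S_2$, and as zero otherwise. Then $u_t$ is bounded and predictable, and it vanishes for $t\le b$. The list, $\tilde A$, the $v_j$ and the $u_t$ are jointly independent of the signs.

**Step 2: The pilot coordinates.** We have $W_0^TP_{S_0,j}/(bp)=Gx_j$, where $G=W_0^TX_{S_0}B/b\asymp1$ by Lemma A.2. The entries of $Gx_j$ lie in $[-\psi,\psi]$, so
$$\|v_j-Gx_j\|\le\|W_0^TE_{S_0,j}\|/(bp).$$
The second and first bounds in (2) give, respectively,
$$\frac1b\sum_{j\in S}\|v_j-Gx_j\|\lesssim\sqrt{\frac L{np}},\qquad \frac1N\sum_{j}\|v_j-Gx_j\|\lesssim\frac1{\sqrt{np}}.$$
Consequently $H_I:=|I|^{-1}\sum_{j\in I}v_jx_j^T\asymp1$ for $I\in\{S_1,S_2,S,S^c\}$.

**Step 3: The weights are balanced.** Taking second moments over the signs gives
$$\Big\|\sum_t\varepsilon_tu_tx_{i_t}^T\Big\|+\Big\|\sum_t\varepsilon_t(u_t\otimes x_{i_t})(u_t\otimes x_{i_t})^T\Big\|\lesssim\sqrt n. \tag{3}$$
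In particular,
$$\tilde H_a:=\frac1b\sum_{t:\,i_t\in S_a}\eta_tv_{i_t}x_{i_t}^T=H_{S_a}+O(n^{-1/2}).$$
Replacing $A$ by $P$ in the sum defining $\hat\Gamma_a$ gives $\Gamma_a=\tilde H_aBH_{S^c}^T$.

Let $\zeta_j=\sum_t\eta_tu_t\xi_{tj}$. By Step 1, both $\|\sum_j\zeta_jv_j^T\|^2$ and $\sum_j\|\zeta_j\|^2$ have expectation at most $CnNp$. Applying Cauchy–Schwarz to the $n$ terms with $j\in S$, we obtain $\|\sum_{j\notin S}\zeta_jv_j^T\|\lesssim n\sqrt{Np}$. Hence
$$\|\hat\Gamma_a-\Gamma_a\|\lesssim(Np)^{-1/2}.$$
So $\hat\Gamma_a$ is within $O((np)^{-1/2})$ of the real matrix $H_{S_a}BH_{S^c}^T\asymp1$. Furthermore,
$$\sum_tw_tx_{i_t}^TB=b\big(\hat\Gamma_1^{-1}\Gamma_1-\hat\Gamma_2^{-1}\Gamma_2\big)H_{S^c}^{-T}=O\big(n/\sqrt{Np}\big). \tag{4}$$

Fix a coordinate $r$ and write $\omega_t=w_{tr}/\sqrt{np}$. Then $\omega_t=\eta_t\theta^Tu_t/\sqrt{np}$ for a random $\theta\in\mathbb C^{2K}$ satisfying
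$$\|\theta\|_\infty\le C_1=C_1(\psi),\qquad\|\mathrm{Im}\,\theta\|\lesssim(np)^{-1/2}. \tag{5}$$
For every node $j$, define
$$F_j(z)=\prod_t(1+z\omega_t\tilde A_{tj}),\qquad g_{jr}=\sqrt{np}\,\mathcal DF_j,\qquad y_j=\sum_tw_t\tilde A_{tj}.$$
This agrees with Algorithm 2 for $j\notin S$, and $y_{jr}=\sqrt{np}\,F_j'(0)$.

**Step 4: Over the whole population, $g$ agrees with $y$.** We claim that
$$\Big\|\sum_{j=1}^N(g_j-y_j)v_j^T\Big\|\lesssim n\sqrt{npk}. \tag{6}$$

For $x\in\mathbb C^K$ with $\|x\|_\infty\le2\psi$, put
$$\phi_t=p\,\omega_t\,x_{i_t}^TBx,\qquad\Phi(z,x)=\prod_t(1+z\phi_t).$$
We have $|\phi_t|\le C/\sqrt n$, and (4) gives $|\sum_t\phi_t|\lesssim\sqrt\rho$. Since $\eta_t^2=2\mathrm i\varepsilon_t$, (3) gives $|\sum_t\phi_t^2|\lesssim n^{-1/2}$.

Every complex $u$ satisfies $\log|1+u|\le\mathrm{Re}(u-u^2/2)+9|u|^3$. Take $\tau=\max\{\sqrt\rho,(k/n)^{1/6}\}\le1$. For $|z|\le\sqrt k/\tau$, it follows that
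$$|\Phi(z,x)|\le\exp\big(O(\sqrt k+k^{2/3})+Ck\big)\lesssim e^{Ck}. \tag{7}$$

Next we control $F_j(z)-\Phi(z,x_j)$. Both $\theta$ and $\Phi$ depend on the entire survey, so we separate them from the noise by Cauchy's formula.

For a deterministic $\beta\in\mathbb C^{2K}$ with $\|\beta\|_\infty\le2C_1\sqrt k$, let $\beta_{(t)}=\eta_t\beta^Tu_t/\sqrt{np}$. Then $|\beta_{(t)}|\le C\sqrt{k/(np)}\le1$, and
$$M_j(\beta)=\prod_t\frac{1+\beta_{(t)}\tilde A_{tj}}{1+\beta_{(t)}P_{i_tj}}=\prod_t\Big(1+\frac{\beta_{(t)}\xi_{tj}}{1+\beta_{(t)}P_{i_tj}}\Big)$$
is holomorphic near this polydisc. Given $\mathcal F_{t-1}$, the $t$th factors are independent across $j$, with mean one and absolute second moment at most $1+Ck/n$. Thus, given $\mathcal F_b$, the variables $M_j(\beta)-1$ are orthogonal, with absolute second moments at most $e^{Ck}$.

Let $\nu$ be the uniform law on the torus of pairs $(x,\beta)$ with all $|x_a|=2\psi$ and all $|\beta_a|=2C_1\sqrt k$. Let $\kappa(f,f')=\prod_a(1-f_a/f'_a)^{-1}$ be the Cauchy kernel. For $|z|=\sqrt k$ we have $F_j(z)=\Phi(z,x_j)M_j(z\theta)$, and so
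$$\sum_j\big(F_j(z)-\Phi(z,x_j)\big)v_j=\int\Phi(z,x)\,\kappa(z\theta,\beta)\,\Xi(x,\beta)\,d\nu,$$
where
$$\Xi(x,\beta)=\sum_j\kappa(x_j,x)\big(M_j(\beta)-1\big)v_j .$$
Each factor of each kernel has modulus at most 2, and $\kappa(x_j,x)$ is deterministic. Orthogonality gives $\mathbb E\int\|\Xi\|\,d\nu\le Ce^{Ck}\sqrt N$. Together with (7), this yields
$$\max_{|z|=\sqrt k}\Big\|\sum_j\big(F_j(z)-\Phi(z,x_j)\big)v_j\Big\|\lesssim e^{Ck}\sqrt N. \tag{8}$$

Choose $\gamma=\gamma(\psi)$ so small that $(2\gamma)^2e^{C}\le e^{-2}$ for the constants in (7) and (8). Apply Lemma A.4(c) to each $\Phi(\cdot,x_j)$ with the above $\tau$, and to the sum in (8) with $\tau=1$. We get
$$\Big\|\sum_j\big(\mathcal DF_j-F_j'(0)\big)v_j\Big\|\lesssim\sqrt k\,e^{-2k}\big(N\tau^{2k}+\sqrt N\big)\lesssim n\sqrt k .$$
The last step uses $\tau^{2k}\le\max\{\rho,k/n\}$ and $ke^{-2k}\le e^{-k}\le n^2/N$. This proves (6).

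**Step 5: The respondents contribute little to the sum of $g$.** We claim that
$$\sum_{j\in S}\|g_j\|\lesssim n\sqrt{npk}. \tag{9}$$
Let $d_j=\sum_t\tilde A_{tj}$ and $Z_j=\|\sum_t\varepsilon_tu_t\tilde A_{tj}\|/\sqrt{np}$.

Suppose first that $d_j\le6np$. Averaging over the signs alone, Hoeffding's inequality gives $\mathbb E_\varepsilon e^{cZ_j^2}\le2$. By (5),
$$\Big|\mathrm{Im}\sum_t\omega_t\tilde A_{tj}\Big|\le CZ_j+O(1).$$
Using $|1+u|\le\exp(\mathrm{Re}\,u+|u|^2/2)$, we obtain for real $y$
$$|F_j(\mathrm iy)|\le\exp\big(|y|(CZ_j+O(1))+Cy^2\big)\lesssim e^{cZ_j^2}e^{Cy^2}.$$
For $\gamma=\gamma(\psi)$ small, Lemma A.4(b) gives $|\mathcal DF_j|\lesssim\sqrt k\,e^{cZ_j^2}$. Since $S$ and $\tilde A$ are independent of the signs,
$$\mathbb E\sum_{j\in S}e^{cZ_j^2}\mathbf 1\{d_j\le6np\}\le2n .$$

If $d_j>6np$, Lemma A.4(a) gives
$$|\mathcal DF_j|\lesssim\sqrt k\exp\big(Cd_j\sqrt{k/(np)}\big)\le\sqrt k\,e^{d_j/2}.$$
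Step 1 implies $\mathbb Ee^{d_j}\le e^{2np}$, so
$$\mathbb E\sum_{j=1}^Ne^{d_j/2}\mathbf 1\{d_j>6np\}\le Ne^{-np}\le n .$$
Markov's inequality now proves (9).

**Step 6: The correction removes the selection bias.** The definition of the weights gives $\sum_{j\notin S}y_jv_j^T=0$ exactly. Hence (6) and (9) imply
$$\sum_{j\notin S}g_jv_j^T=\sum_{j\in S}y_jv_j^T+O\big(n\sqrt{npk}\big).$$
On the other hand,
$$\sum_{j\in S}y_jv_j^T=\mathcal L(E_{11})+\sum_{s,t}w_tP_{i_ti_s}v_{i_s}^T+\sum_{s\le t}w_t\xi_{t,i_s}v_{i_s}^T .$$
The middle term is $O(n\sqrt{np\rho})$ by (4). The last term is a bounded matrix times $\sum_{s\le t}\eta_tu_t\xi_{t,i_s}v_{i_s}^T$. The noise in this sum comes from the fresh variables of Step 1, which are independent given the data and the signs, so the sum is $O(n\sqrt p)$. Therefore
$$\mathcal L(A_{11})-\sum_{j\notin S}g_jv_j^T=\mathcal L(P_{11})+O\big(n\sqrt{npk}\big). \tag{10}$$

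**Step 7: The linear system is stable.** For $\Delta\in\mathbb C^{K\times K}$,
$$\mathcal L(X_S\Delta X_S^T)=\sum_s\Big(\sum_{t<s}w_tx_{i_t}^T\Big)\Delta\,x_{i_s}v_{i_s}^T .$$
The inner sum equals $b\hat\Gamma_1^{-1}\tilde H_1$ for $2b<s\le n-b$, and it always has norm at most $Cb$. So the display differs from $bn\,\hat\Gamma_1^{-1}\tilde H_1\Delta H_S^T$ by at most $Cb^2\|\Delta\|$. Its norm is therefore at least $cbn\|\Delta\|$ when $\delta\le\delta_0(\psi)$.

Since $X_S\asymp\sqrt n$, it follows that $\|\mathcal L(U\Delta U^T)\|\ge cb\|\Delta\|$. Also $\|\mathcal L(M)\|\le Cn\|M\|_F$ for every $M$. By Lemma A.2, the same lower bound holds with $\hat U$ in place of $U$, after reducing $c$. In particular, the system has a unique solution.

Lemma A.2 also gives $\|\mathcal L(P_{11}-\hat U\Lambda\hat U^T)\|\le Cn\sqrt{np}$. Combining this with (10) yields $\|\hat\Lambda-\Lambda\|\lesssim\sqrt{npk}$. The same bound holds for $\mathrm{Re}\,\hat\Lambda$, and Lemma A.3 gives $\mathrm{Err}\lesssim k/(np)\lesssim\ell/(np)$. ∎

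### A.3 Proof of Theorem 3.3

Let $q=p/4$. Split the nodes into $K$ nearly equal groups and interview the groups in rotation. Take $P$ block diagonal. Its first block is $q\mu\mu^T$ with all $\mu_j\in[1/2,2]$. The other blocks are constant at $q$, and their nodes are interviewed in a fixed order.

Both assumptions then hold with $\psi=32K$. The other groups carry no information, and restricting to the first group changes $N,n,L,\ell$ by constant factors. So we may take $K=1$ and $P=q\mu\mu^T$.

Put $\lambda^2=c\min\{1,r/(np)\}$ with $c$ small, and let $\chi=q\lambda^2/(1-q)$. For admissible vectors indexed by $S^c$,
$$\|\mu\mu^T-\mu'\mu'^T\|_F^2\ge\tfrac12\|\mu+\mu'\|^2\|\mu-\mu'\|^2\ge\tfrac12(N-n)\|\mu-\mu'\|^2. \tag{11}$$
We may randomize $P$ and the design, since a lower bound for a mixture holds for one of its components.

**Exogenous designs.** Fix $S$. Set $\mu=1$ on $S$, and $\mu_j=1\pm\lambda$ with independent uniform signs elsewhere. The columns of $A_{12}$ are independent, and the two possible laws of each have divergence at most $Cnp\lambda^2$. By Pinsker's inequality, any estimate of the signs has expected error fraction at least $0.45$. Its error fraction is then at least $0.1$ with probability above $1/3$. Apply this to the sign pattern whose matrix is nearest to $\hat P_{22}$, and use (11).

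For the other two classes, let $m=\lfloor N/n\rfloor$ and fix disjoint sets $V_1,\dots,V_n$ of size $m$. We construct two scenarios whose data laws are within $1/4$ in total variation. In scenario 0, $\mu\equiv1$. In scenario 1, $\mu_j\le1-c\lambda$ for all $j\notin S$. By (11) and the two-point testing bound, one of them has $\mathrm{Err}\gtrsim\lambda^2$ with probability at least $3/8$.

**Link-tracing designs.** If $m<100n$, then $\ell$ is bounded and the exogenous bound suffices. Assume $m\ge100n$. For $j\in V_t$, let $R_{tj}$ be the likelihood ratio of $(A_{i_sj})_{s<t}$ for edge probability $q(1+\lambda)$ against $q$. Let $\bar R_t$ be its average over $V_t$.

- In scenario 0, choose $i_t=j\in V_t$ with probability $R_{tj}/(m\bar R_t)$. This is a link-tracing design.
- In scenario 1, choose the $i_t\in V_t$ independently and uniformly. Then set $\mu=(1+\lambda)^{1/2}$ on $S$ and $\mu=(1+\lambda)^{-1/2}$ elsewhere, and draw $A$.

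Let $f$ be the probability of the observed entries when all edges have probability $q$. The data have probability $fm^{-n}\prod_tR_{t,i_t}/\bar R_t$ in scenario 0 and $fm^{-n}\prod_tR_{t,i_t}$ in scenario 1. The likelihood ratio is thus $\prod_t\bar R_t$.

In scenario 0, the earlier choices and averages depend only on edges within $V_1\cup\dots\cup V_{t-1}$ and on external randomness. Given these, the $R_{tj}$ are independent, with mean one and second moment $(1+\chi)^{t-1}\le\sqrt{m/n}$. Therefore
$$\mathbb E_0\prod_t\bar R_t^2\le\big(1+(mn)^{-1/2}\big)^n\le e^{1/10}<5/4,$$
and the total variation is at most $1/4$.

**Arbitrary designs.** Choose the $i_t\in V_t$ independently and uniformly. Put $z_j=\mathbf 1\{j\in S\}-1/m$ on $\bigcup_tV_t$ and $z_j=0$ elsewhere. Draw edges with probabilities $q(1+\lambda z_iz_j)$, and let $\mathbb Q$ be the joint law of the list and the graph.

With $z_*=1-1/m$, the observed rows have the same law as under the rank-one model
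$$\mu_j=\frac{1+\lambda z_*z_j}{(1+\lambda z_*^2)^{1/2}} .$$
This model is scenario 1. In scenario 0, draw $A$ with constant edge probability $q$, and then draw the list from $\mathbb Q(\cdot\mid A)$.

The total variation between the data laws is at most that between the laws of $A$ under $\mathbb Q$ and under scenario 0. With $z'$ an independent copy of $z$, the second moment of their likelihood ratio is
$$\mathbb E\prod_{i<j}(1+\chi z_iz_jz_i'z_j')\le\mathbb E\exp\big(\chi\langle z,z'\rangle^2/2\big).$$
Here $\langle z,z'\rangle$ is a centered $\mathrm{Binomial}(n,1/m)$ variable.

A centered $\mathrm{Bernoulli}(a)$ variable with $a<1/2$ is sub-Gaussian with variance proxy $(1-2a)/(2\log((1-a)/a))$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013). The last expectation is therefore at most
$$\Big(1-\frac{n\chi}{2\log(m-1)}\Big)^{-1/2}\le\frac54 .$$
Again the total variation is at most $1/4$. ∎

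### A.4 Proofs of the Propositions

**Proof of Proposition 3.4.** Take $q$ and $\lambda$ as above, with $r=L$. Split the nodes into nearly equal halves $V,V'$, and fix $T\subset V$ of size $\lfloor n/2\rfloor$. Give the nodes of $V'$ independent uniform types $o_j\in\{0,1\}$. In scenario $a\in\{0,1\}$, let $P_{ij}=qf_i^TB_a^{-1}f_j$, where
$$B_a=\begin{pmatrix}2&1+a\lambda\\1+a\lambda&2\end{pmatrix},\qquad f_j^T=\begin{cases}(2,\ 1+a\lambda)&j\in T,\\(2,\ 1)&j\in V\setminus T,\\(1+o_j\lambda,\ 2)&j\in V'.\end{cases}$$

Interview $T$ first. For $j\in V'$, the column $A_{T,j}$ has the product $\mathrm{Bernoulli}(q(1+o_j\lambda))$ law, which we denote by $\pi_{o_j}$. Flag each such $j$ independently with probability
$$\mathbf 1\{o_j=a\}\,\frac{\min(\pi_0,\pi_1)(A_{T,j})}{\pi_a(A_{T,j})}.$$
The joint law of the rows of $T$ and the flags does not depend on $a$.

Since $\sum\min(\pi_0,\pi_1)\ge\frac12e^{-\mathrm{KL}(\pi_0,\pi_1)}$ (Tsybakov, 2009, Lemma 2.6), each node is flagged with probability at least $\frac14e^{-L/2}$. So at least $n$ nodes are flagged, with probability at least $0.95$. Complete the sample with the first flagged nodes, or with the first nodes of $V'$ if too few are flagged.

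The matrix $P$ has rank two and is entrywise within $Cq\lambda$ of a two-block model with connection matrix $qB_0$. Hence Assumption 1 holds. In both scenarios, a flagged node links to $V'$ with probability $2q$ and to $V\setminus T$ with probability $q$. The data laws are therefore within $0.05$ in total variation.

Consider the average of $P$ over $(V\setminus S)\times(V'\setminus S)$. In scenario 0 these entries equal $q(1+o_j\lambda)$, so the average is at least $q(1+\lambda/4)$ with probability at least $0.95$. In scenario 1 they equal
$$q\Big(1-(1-o_j)\,\lambda\,\frac{3-\lambda}{4-(1+\lambda)^2}\Big)\le q .$$
So in one scenario, the estimated average is off by at least $q\lambda/8$ with probability at least $0.45$. Cauchy–Schwarz then gives $\mathrm{Err}\gtrsim\lambda^2$. ∎

**Proof of Proposition 3.5.** With probability tending to one, node 1 has degree at least $Np/2$ and (2) holds. Then $A_{11}$ contains a star with at least $\min\{n-1,Np/2\}$ leaves, so $\|A_{11}\|\ge c\sqrt{\min\{n,Np\}}$. Also $\|A_{12}\|\le Cp\sqrt{nN}$. Before its optional truncation, which cannot increase the Frobenius norm, the LE estimate has rank at most one. Hence
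$$\frac{\|\hat P_{22}\|_F}{\|P_{22}\|_F}\le\frac{\|A_{12}\|^2}{\|A_{11}\|\,(N-n)p}\le\frac{Cnp}{\sqrt{\min\{n,Np\}}}\to0 .\qquad∎$$
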